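\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem Statement}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\mils}{h_{\max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{The Best Possible Risk Ratio of Anytime Bayesian\\ Active Learning for Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much must an active learner lose by not planning for its labeling budget? For Bayesian linear regression, Mussmann showed that the greedy algorithm's risk exceeds the optimum by a worst-case factor of $\Theta(h)$, where $h$ is the maximum initial leverage score. We determine the best factor over \emph{all} algorithms that are not told the budget. It is $\Theta(h^{2/3})$. Every pool has one ordering that achieves this factor at all budgets simultaneously, and no randomized or label-dependent algorithm does better in the worst case. Rules that score a bounded number of candidates at a time cannot beat $1+h$, so greedy is optimal among them up to an additive $0.582$. If the learner may use $c$ times as many labels as the optimum, the best exponent falls in steps through $1/2,1/3,\dots$ and vanishes exactly at $c=4$. For isotropic priors in dimension $d$, the best factor is $\Theta(\min\{h^{1/4},d^{1/2}\})$.
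\end{abstract}

\section{Introduction}

Most active learning algorithms choose points one after another until they are told to stop. Such an algorithm differs from an optimal experimental design in two ways. It is \emph{myopic}, because it judges a point by its immediate value. It is also \emph{anytime}, because its choices do not depend on the final number of labels. More computation can remove the first restriction. The second remains whenever the budget is not fixed in advance.

Mussmann \cite{mussmann} quantified the combined cost of these restrictions for one algorithm. In Bayesian linear regression with maximum initial leverage score (MILS) $h$, the risk of the greedy algorithm is at most $h+1.582$ times the optimal risk, and for $h\ge4$ the factor can be as large as $(1+h)/5$. The MILS is the largest prior signal-to-noise ratio of a single label, so it is large when the prior is vague or the labels are accurate. This raises the question of whether greedy is at fault. A different acquisition function, a deeper lookahead or a precomputed ordering of the pool might achieve a constant factor.

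We settle this question with upper and lower bounds of matching order.
\begin{itemize}
\item \textbf{The optimal anytime ratio.} The best worst-case ratio of an anytime algorithm is $\Theta((1+h)^{2/3})$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Thus greedy is polynomially suboptimal among anytime algorithms, and yet all of them lose a polynomial factor.
\item \textbf{The optimal myopic ratio.} A rule that scores tuples of at most $\ell$ candidates has worst-case ratio at least $1+h$. This holds for every $\ell$ and every score, even if the rule knows the budget (Theorem~\ref{thm:score}).
\item \textbf{The value of extra labels.} With $c$ times as many labels, the optimal anytime ratio is $\Theta((1+h)^{1/m})$ for $B_{m-1}<c<B_m$. The thresholds $B_m$ come from online bidding and tend to $4$ (Theorems~\ref{thm:upper-extra} and~\ref{thm:lower-extra}).
\item \textbf{Isotropic priors and classical designs.} For isotropic priors, the optimal anytime ratio is $\Theta(\min\{(1+h)^{1/4},d^{1/2}\})$. For classical $A$-optimal design, the worst-case cost of requiring nested designs is $\Theta(\sqrt d)$ (Theorems~\ref{thm:upper-iso} and~\ref{thm:lower-iso}).
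\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Label overhead & $c=1$ & $1<c<\frac{1+\sqrt5}{2}$ & $\frac{1+\sqrt5}{2}<c<2$ & $B_{m-1}<c<B_m$ & $c\ge4$\\
\midrule
Best score rule & $h$ & $h$ & $h$ & $h$ & $h$\\
Best anytime algorithm & $h^{2/3}$ & $h^{1/2}$ & $h^{1/3}$ & $h^{1/m}$ & $1$\\
\bottomrule
\end{tabular}
\caption{Order of the worst-case risk ratio for fixed $c$ as $h\to\infty$.}
\end{table}

The upper bounds use exact fixed-budget optima as building blocks, so they are not polynomial-time algorithms. The lower bounds need no computational assumption.

Section~\ref{sec:problem} defines the problem and Section~\ref{sec:background} reviews earlier work. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds, and Section~\ref{sec:example} evaluates a small hard instance.

\section{Problem Statement}\label{sec:problem}

A \emph{problem} consists of a pool $v_1,\dots,v_n\in\R^d$ and a positive definite matrix $\Lambda$. For $S\subset[n]$, put
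\[
\Sigma_S=\Big(\Lambda+\sum_{i\in S}v_iv_i^\top\Big)^{-1},\qquad f(S)=\tr(\Sigma_S),\qquad \mils=\max_i v_i^\top\Lambda^{-1}v_i .
\]
For real $x\ge0$, the optimal risk with budget $x$ is
\[
g(x)=\min\{f(S):|S|\le x\}.
\]
Both $f$ and $g$ are non-increasing. For an ordering or list $\pi$, let $\pi[x]$ be the set of its first $\lfloor x\rfloor$ entries, or of all its entries if it has fewer.

\begin{problem}
Given a problem and a label overhead $c\ge1$, choose a possibly random ordering $\pi$ of $[n]$ to minimize the ratio
\[
\max_{k\in[n]}\frac{\E f(\pi[ck])}{g(k)} .
\]
\end{problem}

Let $R_c(h)$ be the supremum of this minimum over all problems with $\mils\le h$. The main case is $c=1$. All our upper bounds use deterministic orderings, and all our lower bounds hold for random ones.

\subsection{Score Rules}

A \emph{score rule of depth $\ell$} repeats the following step. It fixes a total order on the nonempty tuples of at most $\ell$ vectors in $\R^d$, finds the best tuple of distinct unlabeled pool vectors, and labels one or more entries of that tuple. Its decisions may depend on $\Lambda$, the budget, the labeled vectors, their labels and its own randomness. It consults the unlabeled pool only to find the best tuple.

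The total order represents a score together with a way of breaking ties. Greedy has depth $1$. Lookahead over $\ell$ steps and exact optimization of batches of size $\ell$ have depth $\ell$.

\section{Background and Related Work}\label{sec:background}

\subsection{Active Learning}

Common Bayesian acquisition functions score a point or a batch by its expected effect on the posterior or on predictions \cite{mackay,kirsch,smith}. For a fixed target distribution, they are both score rules and anytime algorithms. For greedy in the linear model, \cite{bian,chamon} bound the \emph{reduction} $f(\emptyset)-f(S)$. The closest work to ours is \cite{mussmann}, which introduces the MILS, shows that $1/f$ is approximately submodular, and deduces that
\begin{equation}\label{eq:greedy}
f(S_{\rm greedy})\le\Big(\mils+\frac1{1-1/e}\Big)g(k).
\end{equation}
In our notation this gives $R_1(h)\le h+1.582$. The lower bound in \cite{mussmann} applies only to greedy.

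\subsection{Bayesian Linear Regression}

Let $\theta\sim\mathcal N(0,\Lambda^{-1})$ and $y_i=v_i^\top\theta+\epsilon_i$, with independent standard normal noise. After the labels in $S$ are observed, the posterior covariance is $\Sigma_S$, even if $S$ was chosen adaptively. An anytime algorithm, run until the pool is empty, produces a random ordering $\pi$, and its Bayes risk after $t$ labels is $\E f(\pi[t])$. Our lower bounds therefore cover algorithms that react to labels. Prediction risk with a full-rank test covariance reduces to $f$ by a change of variables that preserves $\mils$.

The posterior mean is linear in the labels, so $f(S)$ is the least mean squared error of an estimator $\sum_{i\in S}a_iy_i$:
\begin{equation}\label{eq:var}
f(S)=\min_{a_i\in\R^d}\ \Big\|\Big(I-\sum_{i\in S}a_iv_i^\top\Big)\Lambda^{-1/2}\Big\|_F^2+\sum_{i\in S}\|a_i\|^2 .
\end{equation}

\subsection{Optimal Experimental Design}

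Computing $g(k)$ is the regularized $A$-optimal design problem, which is NP-hard \cite{li}. In the classical case $\Lambda=0$, rounding a convex relaxation gives a factor $d$ at $k=d$ \cite{nikolov} and a factor $1+\varepsilon$ for $k=\Omega(d/\varepsilon^2)$ \cite{allenzhu}. These methods produce a separate design for each budget. For isotropic priors we use the backward deletion argument of de Hoog and Mattheij \cite{dehoog} and Avron and Boutsidis \cite{avron}. Its regularized form is studied in \cite{li}.

\subsection{Incremental Optimization and Online Bidding}\label{sec:bidding}

Nested solutions that are good at every size have been studied for $k$-median and related problems \cite{mettu,lin,chrobak} and for maximization problems \cite{bernstein}. Constant ratios there rely on structure such as the triangle inequality. Our lower bounds show that no constant ratio exists for $f$.

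Chrobak, Kenyon, Noga and Young \cite{chrobak} relate nested solutions with extra size to \emph{online bidding}. Given $0<x_1\le\dots\le x_m$, a \emph{strategy} is a set $I\subset[m]$ containing $m$. Put $j^+=\min\{i\in I:i\ge j\}$ and
\[
\mathrm{cost}_I(j)=\sum_{i\in I,\ i\le j^+}x_i,\qquad
\beta(x)=\min_I\max_{j\in[m]}\frac{\mathrm{cost}_I(j)}{x_j},\qquad
B_m=\sup_{x}\beta(x).
\]
The function $\beta$ is continuous and scale invariant. Repeating an entry does not change it, so $B_m$ is non-decreasing. By \cite[Theorem~4]{chrobak}, $\beta(x)\le4$ always and $\sup_m\beta(1,\dots,m)=4$. Hence $B_m\le4$ and $B_m\to4$.

Clearly $B_1=1$, and $B_2=\sup_{a\ge1}\min\{a,1+1/a\}=(1+\sqrt5)/2$. Also $B_3=2$. Indeed, $\beta(1,2,3)=2$. For $x=(1,a,b)$, a ratio of at most $2$ is achieved by $\{2,3\}$ if $a\le2$, by $\{1,2,3\}$ if $b\ge a+1$, and by $\{1,3\}$ otherwise.

\section{Upper Bound}\label{sec:upper}

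Fix a problem with $\mils\le h$ and put $H=1+2h$. An anytime algorithm that starts on a new optimal design has already spent some labels, so it can afford only part of that design. The following lemma bounds the resulting loss.

\begin{lemma}\label{lem:thin}
Let $|S|=K$ and let $T$ be a uniformly random subset of $S$ of size $m\ge1$. Then
\[
\E f(T)\le\Big(1+H\,\frac{K-m}{m}\Big)f(S).
\]
\end{lemma}

The lemma also limits how quickly the optimal risk can fall.

\begin{corollary}\label{cor:growth}
Let $0<x\le y$, where $x$ is an integer or $x<1$. Then $g(x)\le H\,(y/x)\,g(y)$.
\end{corollary}
\begin{proof}
Let $S$ attain $g(y)$ and put $K=|S|\le y$. If $K\le x$, there is nothing to prove. If $x<K$ is an integer, apply Lemma~\ref{lem:thin} and use $1+H(K-x)/x\le HK/x$. If $x<1$, then $\sum_{i\in S}v_iv_i^\top\preceq hy\Lambda$ gives $g(x)=f(\emptyset)\le(1+hy)g(y)$, and $y/x\ge\max\{1,y\}$.
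\end{proof}

These two facts yield our main result.

\begin{theorem}\label{thm:upper}
Every problem with $\mils\le h$ has an ordering $\pi$ such that, for all $k$,
\[
f(\pi[k])\le 23\,(1+2h)^{2/3}\,g(k).
\]
\end{theorem}

The exponent improves with any constant label overhead, and also for isotropic priors. The next two theorems are proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper-extra}
If $m\ge2$ and $c>B_{m-1}$, then $R_c(h)=O((1+h)^{1/m})$, with a constant depending only on $c$ and $m$. If $c\ge4$, then $R_c(h)=1$.
\end{theorem}

\begin{theorem}\label{thm:upper-iso}
Every problem with $\Lambda=\lambda I_d$ and $\mils\le h$ has an ordering $\pi$ such that, for all $k$,
\[
f(\pi[k])\le7\min\{(1+h)^{1/4},d^{1/2}\}\,g(k).
\]
\end{theorem}

There are finitely many orderings, so letting $\lambda\to0$ gives the factor $7\sqrt d$ for classical $A$-optimal design at all $k\ge d$, whenever the pool spans $\R^d$. If $\Lambda$ has condition number $\kappa$, replacing it by $\lambda_{\max}(\Lambda)I$ lowers $f$ by a factor of at most $\kappa$ and does not increase $\mils$. This gives the factor $7\kappa(1+h)^{1/4}$. For comparison, the instances of \cite{mussmann} on which greedy loses $\Omega(h)$ have $\kappa<e$.

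\subsection{Proof of Lemma~\ref{lem:thin}}

We subsample and reweight the optimal estimator, as in Maurey's empirical method \cite{pisier}. Assume $K\ge2$, since otherwise $T=S$. Let $(a_i)_{i\in S}$ attain the minimum in \eqref{eq:var}, and put
\[
\alpha=\sum_{i\in S}\|a_i\|^2\le f(S),\qquad Z_i=a_iv_i^\top\Lambda^{-1/2},\qquad p=m/K .
\]
Then $\|Z_i\|_F^2\le h\|a_i\|^2$. The indicator vector $\xi$ of $T$ has mean $p\mathbf1$ and covariance
\[
p(1-p)\frac K{K-1}\Big(I-\frac1K\mathbf1\mathbf1^\top\Big)\preceq2p(1-p)I .
\]
Using the coefficients $a_i/p$ in \eqref{eq:var} for the set $T$,
\begin{align*}
\E f(T)&\le\E\Big\|\Lambda^{-1/2}-\sum_{i\in S}\frac{\xi_i}pZ_i\Big\|_F^2+\frac\alpha p\\
&\le\Big\|\Lambda^{-1/2}-\sum_{i\in S}Z_i\Big\|_F^2+\frac{2(1-p)}p\sum_{i\in S}\|Z_i\|_F^2+\frac\alpha p\\
&\le f(S)+\frac{1-p}p(1+2h)\alpha .
\end{align*}
The second line splits the mean square into the squared mean and the variance. The third uses that the first term equals $f(S)-\alpha$. Since $\alpha\le f(S)$, the lemma follows. \qed

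\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:mainproof}

\paragraph{Conventions.} Add as many zero vectors to the pool as needed. This changes neither $g$ nor $\mils$. For real $x\ge0$, fix a set $S_x$ of exactly $\lfloor x\rfloor$ indices with $f(S_x)=g(x)$. We build lists of indices in which repeats are allowed. A list becomes an ordering when we delete repeats and added vectors and then append the unused indices. This does not increase the risk of any prefix.

For a given ratio $\rho$ and overhead $c$, a list $L$ \emph{serves} the integer budget $k$ if $f(L[ck])\le\rho g(k)$. Extending a list preserves this property. In this proof $c=1$.

\paragraph{Parameters.} Put $s=H^{1/3}\ge1$ and $\rho=23s^2$, and let $q$ be the power of two in $[32s,64s)$. Then
\begin{equation}\label{eq:param}
8Hq\le\rho^2,\qquad 4(1+\log_2\rho)\le q,\qquad 4+\frac{64H}{q-8}\le\rho .
\end{equation}
Indeed, the three left sides are at most $512s^4$, $23+8\log_2s$ and $7s^2$, respectively.

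Let $N$ range over the powers of two, including negative powers. Call $N$ \emph{flat} if $g(N/4)\le\rho g(N)$. Every $N\ge4n$ is flat, so it suffices to prove the following claim.
\begin{quote}
\emph{For every flat $N$, some list of length at most $N/2$ serves all budgets $k\le N$.}
\end{quote}
We use induction on $N$. Across consecutive flat scales, we append optimal designs of doubling size. Before a steep drop in $g$, we spend only a $1/q$ fraction of the labels and save the rest for the design that achieves the drop. The first inequality in \eqref{eq:param} pays for waiting and the third pays for the labels already spent. Balancing them gives the exponent $2/3$.

If $N<4$, the empty list works, because $f(\emptyset)=g(N/4)\le\rho g(N)$. Now let $N\ge4$.

\paragraph{Case 1: $N/2$ is flat.} Append $S_{N/4}$ to the list for $N/2$. The new list has length at most $N/2$. For $N/2<k\le N$, its risk is at most $g(N/4)\le\rho g(N)\le\rho g(k)$.

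\paragraph{Case 2: $N/2$ is not flat.} Then $g(N/8)>\rho g(N/2)\ge\rho g(N)$. Let $K$ be the least integer with $g(K)\le\rho g(N)$. Since $N$ is flat,
\[
N/8<K\le N/4 .
\]

\emph{Step 1: serving the budgets below $K$.} One of $N/q$ and $N/(4q)$ is flat. Otherwise $g(N/(16q))>\rho^2g(N/q)$, which contradicts Corollary~\ref{cor:growth} because $\rho^2\ge16H$. Let $N'$ be a flat one. Take the list for $N'$ and append $S_{N'/2}$. The result has length
\[
t\le N'\le N/q
\]
and serves all $k\le N'$. For $N'<k<K$, its risk is at most
\[
g(N'/2)\le8Hq\,g(N)\le\rho^2g(N)<\rho g(k),
\]
by Corollary~\ref{cor:growth}, \eqref{eq:param} and the definition of $K$. So it serves all $k<K$.

\emph{Step 2: choosing the next design.} The next design will be completed $t$ steps late, so we choose a size just after which $g$ does not fall much. Put $K_i=K+it$, and let $j\ge0$ be the least index with $g(K_{j+1})\ge g(K_j)/2$.

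For $J=\lfloor\log_2\rho\rfloor+1$, \eqref{eq:param} gives $K_J\le N/4+JN/q\le N/2$. If no index below $J$ had the required property, then $g(K_J)<2^{-J}g(K)<g(N)$, contradicting monotonicity. Thus $j<J$. Append $S_{K_j}$, in an order chosen below. The list now has length $t+K_j=K_{j+1}\le N/2$. For $K_{j+1}\le k\le N$, its risk is at most $g(K)\le\rho g(N)\le\rho g(k)$.

\emph{Step 3: serving the budgets in $[K,K_{j+1})$.} Order $S_{K_j}$ uniformly at random. For $0\le i\le j$, let $T_i$ consist of its first $K_i-t$ elements, and write $l=j+1-i$. Then $T_i$ omits $lt$ elements of $S_{K_j}$, and $|T_i|\ge K-t>0$. The choice of $j$ gives $g(K_{i+1})\ge2^{l-2}g(K_j)$. By Lemma~\ref{lem:thin},
\[
\E\sum_{i=0}^j\frac{f(T_i)}{g(K_{i+1})}
\le\sum_{l\ge1}2^{2-l}\Big(1+\frac{Hlt}{K-t}\Big)
=4+\frac{8Ht}{K-t}\le4+\frac{64H}{q-8}\le\rho .
\]
Fix an order for which the sum is at most $\rho$. If $K_i\le k<K_{i+1}$, the first $k$ entries of the list contain $T_i$. Their risk is therefore at most $\rho g(K_{i+1})\le\rho g(k)$. This proves the claim and the theorem. \qed

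\section{Lower Bound}\label{sec:lower}

Our hard instances are built from blocks of labels. The labels in a block measure a common target together with nuisance terms that cancel only when the whole block is observed.

\begin{lemma}\label{lem:block}
Let $b,\varepsilon,P_1,\dots,P_M>0$, and let $K_1,\dots,K_M$ be positive integers. There is a problem with $\mils\le b+\max_jP_j/K_j$ whose pool consists of blocks of sizes $K_1,\dots,K_M$ and has the following property. If $S$ contains a fraction $p_j$ of block $j$ for each $j$, then
\[
\frac1{\Phi(S)}\le f(S)\le\frac1{\Phi(S)}+\varepsilon,\qquad
\Phi(S)=1+\sum_{j=1}^M\frac{P_jp_j}{1+b(1-p_j)} .
\]
\end{lemma}
\begin{proof}
Write $\theta=(\tau,\eta^1,\dots,\eta^M)$ with $\tau\in\R$ and $\eta^j\in\R^{K_j}$, and take $\Lambda=\mathrm{diag}(1,\lambda I)$. The $i$th vector of block $j$ represents the linear form
\[
\sqrt{P_j/K_j}\;\tau+\sqrt{b\lambda}\,(\eta^j_i-\bar\eta^j),
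\]
where $\bar\eta^j$ is the average of the entries of $\eta^j$. Its leverage score is $P_j/K_j+b(1-1/K_j)$.

Given $\tau$, different blocks have independent labels. The $p_jK_j$ labels observed in block $j$ are Gaussian with mean $\sqrt{P_j/K_j}\,\tau\mathbf1$ and covariance $(1+b)I-(b/K_j)\mathbf1\mathbf1^\top$. The vector $\mathbf1$ is an eigenvector of this matrix with eigenvalue $1+b(1-p_j)$. Hence the posterior variance of $\tau$ is $1/\Phi(S)$. The other coordinates contribute at most $\sum_jK_j/\lambda$ to $f(S)$, which is at most $\varepsilon$ for large $\lambda$.
\end{proof}

Two blocks are enough to match Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
For every $h>0$, $R_1(h)\ge h^{2/3}/20$.
\end{theorem}
\begin{proof}
For $h<16$ the bound is below $1$. Otherwise let $x=\lfloor(h/2)^{1/3}\rfloor\ge2$, and apply Lemma~\ref{lem:block} with
\[
b=x^3,\qquad(K_1,P_1)=(1,x^2),\qquad(K_2,P_2)=(x,x^4).
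\]
Then $\mils\le2x^3\le h$. For small $\varepsilon$, the two blocks show that $g(1)\le x^{-2}$ and $g(x)\le x^{-4}$.

If an ordering begins in block $2$, then
\[
\Phi(\pi[1])=1+\frac{x^3}{1+x^3(1-1/x)}\le3,
\]
so its ratio at budget $1$ is at least $x^2/3$. If it begins in block $1$, then
\[
\Phi(\pi[x])=1+x^2+\frac{x^3(x-1)}{1+x^2}\le2x^2,
\]
so its ratio at budget $x$ is at least $x^2/2$. A random ordering that begins in block $2$ with probability $p$ thus has ratio at least $x^2\max\{p/3,(1-p)/2\}\ge x^2/5$. Finally, $x\ge\frac23(h/2)^{1/3}$.
\end{proof}

The other two upper bounds are also tight, and no score rule improves on the order of \eqref{eq:greedy}. The following theorems are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower-extra}
If $1\le c<B_m$, then $R_c(h)=\Omega((1+h)^{1/m})$, with a constant depending only on $c$ and $m$.
\end{theorem}

Since $B_m\to4$, the ratio grows polynomially in $h$ for every $c<4$.

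\begin{theorem}\label{thm:lower-iso}
For every even $x\ge2$, there is a problem with $d=x^2+1$, $\Lambda=I$ and $\mils=x^4$ on which every random ordering has ratio at least $x/60$ at overhead $1$. The same pool gives the same bound for $\Lambda=0$ and budgets $k\ge d$.
\end{theorem}

Thus the optimal ratio over isotropic problems with dimension at most $d$ and $\mils\le h$ is $\Theta(\min\{(1+h)^{1/4},d^{1/2}\})$.

\begin{theorem}\label{thm:score}
Let $h,\delta>0$ and $c\ge1$. For every score rule of finite depth, there are a problem with $\mils\le h$ and a budget $k$ such that the set $S$ of the first $\lfloor ck\rfloor$ labeled points satisfies
\[
\E f(S)\ge\Big(\frac{1+h}c-\delta\Big)g(k).
\]
\end{theorem}

At $c=1$, this is within an additive $0.582$ of the guarantee \eqref{eq:greedy} for greedy.

\section{Illustrative Numerical Example}\label{sec:example}

Take $x=10$ in the proof of Theorem~\ref{thm:lower}. The pool has one lone vector and a block of ten, and $\mils=1900$. The table evaluates the formula for $\Phi$, which equals $1/f$ in the limit $\varepsilon\to0$. Larger values are better.

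\begin{center}
\begin{tabular}{lrrrrr}
\toprule
Budget $k$ & 1 & 5 & 9 & 10 & 11\\
\midrule
Lone vector first (greedy) & 101 & 107.7 & 140.8 & 190.1 & 10101\\
Block first & 2.11 & 11.0 & 90.1 & 10001 & 10101\\
Optimal for known $k$ & 101 & 107.7 & 140.8 & 10001 & 10101\\
\bottomrule
\end{tabular}
\end{center}

Starting with the lone vector loses a factor of about $53$ at $k=10$. Starting with any other vector loses a factor of about $48$ at $k=1$. The first choice determines which loss occurs, and the right choice depends on the budget.

\section{Discussion}

The results separate the cost of myopia from the cost of an unknown budget. With scores of bounded depth, the best ratio is $h+\Theta(1)$. Unlimited planning without knowledge of the budget reduces it to $\Theta(h^{2/3})$. To remove the rest, the learner needs information about the budget or four times as many labels.

The upper bounds carry over to some models in which labels do affect the posterior covariance. Suppose the prior density is $e^{-U}$ with $\Lambda\preceq\nabla^2U\preceq\kappa\Lambda$. The Cram\'er--Rao and Brascamp--Lieb inequalities place the posterior covariance between $\Sigma_S/\kappa$ and $\Sigma_S$. Our orderings then compete with the optimal adaptive policy for each budget, at an extra factor of $\kappa$.

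We did not optimize constants, and the bound of Theorem~\ref{thm:upper} falls below \eqref{eq:greedy} only for $h$ above roughly $5\cdot10^4$. We also do not determine the exponent at the threshold values $c=B_m$ for $m\ge2$.

\begin{thebibliography}{99}\small
\bibitem{allenzhu} Z.~Allen-Zhu, Y.~Li, A.~Singh and Y.~Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. \emph{Mathematical Programming}, 2021.
\bibitem{avron} H.~Avron and C.~Boutsidis. Faster subset selection for matrices and applications. \emph{SIAM J. Matrix Anal. Appl.}, 2013.
\bibitem{bernstein} A.~Bernstein, Y.~Disser and M.~Gro\ss. General bounds for incremental maximization. \emph{ICALP}, 2017.
\bibitem{bian} A.~A.~Bian, J.~M.~Buhmann, A.~Krause and S.~Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. \emph{ICML}, 2017.
\bibitem{smith} F.~Bickford Smith, A.~Kirsch, S.~Farquhar, Y.~Gal, A.~Foster and T.~Rainforth. Prediction-oriented Bayesian active learning. \emph{AISTATS}, 2023.
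\bibitem{chamon} L.~Chamon and A.~Ribeiro. Approximate supermodularity bounds for experimental design. \emph{NeurIPS}, 2017.
\bibitem{chrobak} M.~Chrobak, C.~Kenyon, J.~Noga and N.~E.~Young. Oblivious medians via online bidding (extended abstract). \emph{LATIN}, 2006. arXiv:cs/0504103.
\bibitem{dehoog} F.~de Hoog and R.~Mattheij. Subset selection for matrices. \emph{Linear Algebra Appl.}, 2007.
\bibitem{kirsch} A.~Kirsch, J.~van Amersfoort and Y.~Gal. BatchBALD: efficient and diverse batch acquisition for deep Bayesian active learning. \emph{NeurIPS}, 2019.
\bibitem{li} Y.~Li. Strong formulations and algorithms for regularized A-optimal design. arXiv:2505.14957, 2025.
\bibitem{lin} G.~Lin, C.~Nagarajan, R.~Rajaraman and D.~P.~Williamson. A general approach for incremental approximation and hierarchical clustering. \emph{SODA}, 2006.
\bibitem{mackay} D.~J.~C.~MacKay. Information-based objective functions for active data selection. \emph{Neural Computation}, 1992.
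\bibitem{mettu} R.~Mettu and C.~G.~Plaxton. The online median problem. \emph{SIAM J. Comput.}, 2003.
\bibitem{mussmann} S.~Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.
\bibitem{nikolov} A.~Nikolov, M.~Singh and U.~Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. \emph{Mathematics of Operations Research}, 2022.
\bibitem{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\end{thebibliography}

\appendix

\section{Upper Bound Details}\label{app:upper}

We keep the conventions of Section~\ref{sec:mainproof}.

\subsection{Proof of Theorem~\ref{thm:upper-extra}}

For $c\ge4$, use the standard doubling list $S_1,S_2,S_4,\dots$, as in \cite{chrobak}. If $2^{j-1}<k\le2^j$, then $S_{2^j}$ is complete after $2^{j+1}-1<4k$ entries. So this list has risk at most $g(k)$. A pool with one vector shows that $R_c(h)\ge1$ for every $c$.

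Now let $c>B_{m-1}$. Choose an integer $Q\ge6$ with $B_{m-1}+6/Q\le c$, and put $\rho=(HQ^{m+1})^{1/m}$. Let $N$ range over all integer powers of $Q$, and call $N$ flat if $g(N/Q)\le\rho g(N)$. We show by induction that for every flat $N$, some list of length at most $5N/Q$ serves all $k\le N$ with overhead $c$. This suffices, because every $N\ge Qn$ is flat.

If $N\le1$, the empty list works. Let $N\ge Q$. One of $N/Q,\dots,N/Q^m$ is flat, since otherwise $g(N/Q^{m+1})>\rho^mg(N/Q)$, contradicting Corollary~\ref{cor:growth}. Call it $N'$. Let $L$ be the list for $N'$ followed by $S_{N'/Q}$. Then $L$ serves all $k\le N'$ and has length at most $6N'/Q$. Its risk is at most
\[
g(N'/Q)\le HQ^{m+1}g(N)=\rho^mg(N).
\]

For $j\in[m-1]$, let $k_j$ be the least nonnegative integer with $g(k_j)\le\rho^{m-j}g(N)$, and put $x_j=\max\{k_j,N'\}$. Flatness of $N$ gives $x_{m-1}\le N/Q$. Take an optimal bidding strategy $I$ for $(x_1,\dots,x_{m-1})$, and append the sets $S_{x_i}$, $i\in I$, to $L$ in increasing order. The total length is at most
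\[
6N'/Q+B_{m-1}x_{m-1}\le6N/Q^2+4N/Q\le5N/Q .
\]

Let $N'<k\le N$, and let $j\in\{0,\dots,m-1\}$ be the number of indices $i$ with $k_i\le k$. Then $g(k)\ge\rho^{m-j-1}g(N)$, so it suffices to reach risk $\rho^{m-j}g(N)$ within $ck$ entries. If $j=0$, the list $L$ does this. If $j\ge1$, then $x_j\le k$, and some $S_{x_i}$ with $i\ge j$ is complete within
\[
6N'/Q+B_{m-1}x_j\le ck
\]
entries. Its risk is at most $g(k_j)\le\rho^{m-j}g(N)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper-iso}}

Rescale so that $\Lambda=I$. This preserves $\mils$ and all ratios. We first recall the backward deletion argument \cite{dehoog,avron}.

Let $|T|=m>d$. By the Sherman--Morrison formula, deleting $i$ from $T$ increases $f$ by
\[
\frac{\|\Sigma_Tv_i\|^2}{1-v_i^\top\Sigma_Tv_i}.
\]
The numerators sum to at most $f(T)$. The denominators are positive and sum to at least $m-d$. So some $i$ satisfies $(m-d)f(T\setminus\{i\})\le(m-d+1)f(T)$. This has two consequences:
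\begin{enumerate}
\item[(a)] Every set can be ordered so that its prefixes $T_m$ make $(m-d+1)f(T_m)$ non-decreasing for $m\ge d$.
\item[(b)] The sequence $(k-d+1)g(k)$ is non-decreasing for integers $k\ge d$.
\end{enumerate}
The isotropic prior gives two further facts:
\begin{enumerate}
\item[(c)] Any deletion increases $f$ by at most $1$, since $\Sigma_{T\setminus\{i\}}-\Sigma_T$ has rank at most one and is at most $I$.
\item[(d)] We have $g(k)\ge d-k$ and $g(k)\ge d^2/(d+kh)$. The first holds because $k$ labels leave at least $d-k$ eigenvalues equal to $1$. The second follows from $\tr(A^{-1})\tr(A)\ge d^2$.
\end{enumerate}

Put $D=\min\{d,\sqrt{1+h}\}$, $G=g(4d)$ and $W=4dG$. Let $K$ be the least nonnegative integer with $g(K)\le3\sqrt D\,G$. By (b), $g(2d)\le3G$, so $K\le2d$. Our list is $S_K$, ordered as in (a), followed by $S_{2d},S_{4d},S_{8d},\dots$.

\emph{Budgets $k<K$.} By (a) and (b), $f(T_m)\le W/(m-d+1)$ for $d\le m\le K$. For an integer $i\ge1$, set $m=\min\{K,\max\{k,d-1+i\}\}$. Either $m=K$ or $m\ge d-1+i$, so $f(T_m)\le\max\{g(K),W/i\}$. Also $0\le m-k\le\max\{d-k,0\}+i-1$. By (c) and (d),
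\[
f(T_k)\le f(T_m)+m-k\le2g(k)+W/i+i-1 .
\]
Take $i=1$ or $i=\lceil\sqrt W\rceil$. Since (d) gives $G\ge d/(1+4h)$,
\[
f(T_k)-2g(k)\le\min\{W,2\sqrt W\}\le G\min\{4d,4\sqrt{1+4h}\}\le8DG .
\]
As $g(k)>3\sqrt D\,G$, the ratio is at most $2+\frac83\sqrt D\le5\sqrt D$.

\emph{Budgets $K\le k\le4d$.} The ratio is at most $g(K)/G\le3\sqrt D$.

\emph{Budgets $k>4d$.} Choose $x\in\{2d,4d,\dots\}$ with $2x\le k<4x$. The set $S_x$ is complete after $K+2x-2d\le k$ entries. By (b), the ratio is at most $(4x-d+1)/(x-d+1)\le7$. \qed

\section{Lower Bound Details}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower-extra}}

We encode bids by disjoint solutions, following the idea of \cite[Theorem~9]{chrobak}. By continuity and scale invariance of $\beta$, there are positive integers $x_1<\dots<x_m$ and $\gamma\in(0,1)$ with $(1-\gamma)\beta(x)>c$. Since $R_c(h)\ge1$, we may assume $h\ge2$. Put $r=(h/2)^{1/m}\ge1$, and apply Lemma~\ref{lem:block} with $b=r^m$ and $(K_j,P_j)=(x_j,r^j)$. Then $\mils\le h$, and for small $\varepsilon$ we have $g(x_j)\le r^{-j}$ for all $j$.

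Fix an ordering $\pi$. Call a block \emph{done} once at least a $1-\gamma$ fraction of it has appeared. Let $I$ be the set of blocks that are done before every block of larger index. Then $m\in I$, so $I$ is a bidding strategy. Among the blocks of index at least $j$, the first to be done is $j^+$. At that time, all smaller members of $I$ are done too. Hence at least $(1-\gamma)\,\mathrm{cost}_I(j)$ entries have appeared. For some $j$, this number exceeds $cx_j$.

For this $j$, no block of index at least $j$ is done within $\pi[cx_j]$. Therefore
\[
\Phi(\pi[cx_j])\le1+\sum_{i<j}r^i+\sum_{i\ge j}\frac{r^i}{b\gamma}\le\frac{(m+1)r^{j-1}}\gamma ,
\]
and $f(\pi[cx_j])/g(x_j)\ge\gamma r/(m+1)$. For a random ordering, some fixed $j$ has this property with probability at least $1/m$. Thus $R_c(h)\ge\gamma r/(m(m+1))$. \qed

\subsection{Proof of Theorem~\ref{thm:lower-iso}}

Let $p=x^2$, and let $e_0,\dots,e_p$ be the standard basis of $\R^{p+1}$. The pool consists of $p/4$ copies of $w=e_0-\sum_{l=1}^pe_l$, together with
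\[
a_l=x^{3/2}e_l+x^{-1/2}w,\qquad b_l=x^2e_l\qquad(l\in[p]).
\]
The squared norms are $1+x^2$, $x^3-x+1/x$ and $x^4$, so $\mils=x^4$ when $\Lambda=I$.

We bound $g$ by using unbiased estimators in \eqref{eq:var}. The identities $e_0=x^{-3/2}\sum_la_l$ and $e_l=x^{-3/2}a_l-x^{-2}w$ give
\[
g(p+1)\le px^{-3}+p(x^{-3}+x^{-4})\le3/x .
\]
The identities $e_l=x^{-2}b_l$ and $e_0=w+x^{-2}\sum_lb_l$, with $w$ averaged over its copies, give
\[
g(5p/4)\le2px^{-4}+4/p=6/x^2 .
\]
For lower bounds we use the Cauchy--Schwarz inequality: for every $z\ne0$,
\begin{equation}\label{eq:test}
f(S)\ge e_0^\top\Sigma_Se_0\ge\frac{z_0^2}{\|z\|^2+\sum_{i\in S}(v_i^\top z)^2}.
\end{equation}
Fix an ordering, and put $T=\pi[p+1]$ and $U=\pi[5p/4]\supset T$.

\emph{Case 1: $T$ contains more than $p/2$ of the $a_l$.} Then $J=\{l:b_l\notin U\}$ has more than $p/4$ elements. Take $z=|J|e_0+\sum_{l\in J}e_l$. It is orthogonal to $w$ and to every $b_l\in U$, and $a_l^\top z=x^{3/2}\mathbf1[l\in J]$. By \eqref{eq:test},
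\[
f(U)\ge\frac1{1+(1+x^3)/|J|}\ge\frac1{5x}\ge\frac x{30}\,g(5p/4).
\]

\emph{Case 2: $J=\{l:a_l\notin T\}$ has at least $p/2$ elements.} If $b_l\notin T$ for some $l\in J$, then $z=e_0+e_l$ is orthogonal to all of $T$, and $f(T)\ge1/2$. Otherwise $T$ consists of the $a_l$ with $l\notin J$, the $b_l$ with $l\in J$, and one further vector. That vector is a copy of $w$ or some $b_l$ with $l\notin J$. Take
\[
z=\frac{|J|}pe_0-\frac1p\sum_{l\in[p]\setminus J}e_l .
\]
Its inner product is $\pm1$ with the further vector and $0$ with the other $p$ vectors. Also $z_0\ge1/2$ and $\|z\|^2\le z_0^2+1/4$, so \eqref{eq:test} gives $f(T)\ge1/6$. Either way, $f(T)\ge(x/18)\,g(p+1)$.

For a random ordering, one of the two cases has probability at least $1/2$, which gives the ratio $x/60$. If $\Lambda=0$, the bounds on $g$ still hold because the estimators are unbiased, and $f$ can only increase. \qed

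\subsection{Proof of Theorem~\ref{thm:score}}

We hide one complete block among many incomplete ones. Let the rule have depth $\ell$, and take $K>\ell$ with $K^{-1/2}<h$. Apply Lemma~\ref{lem:block} with $b=h-K^{-1/2}$ and $M$ blocks, each with parameters $(K,\sqrt K)$. Then $\mils\le h$. The budget is $k=K$, and we write $t=\lfloor cK\rfloor$ and take $M\ge t$.

Independently choose a uniformly random $\ell$-element subset $J_i$ of each block $i$, and a uniformly random index $j\in[M]$. Define two pools with the same $\Lambda$:
\[
V_0=J_1\cup\dots\cup J_M,\qquad V=V_0\cup(\text{block }j).
\]
Run the rule on both, using the same labels and the same internal randomness. Let $E$ be the event that one of the first $t$ winning tuples in the run on $V$ meets block $j$. Define $E_0$ in the same way for $V_0$. The run on $V_0$ is independent of $j$, and its first $t$ winning tuples meet at most $\ell t$ blocks. So $\Pr(E_0)\le\ell t/M$.

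Given $j$, the run on $V$ is independent of $J_j$. On $E$, consider the first winning tuple that meets block $j$. It has at most $\ell$ entries in that block, so they all lie in $J_j$ with conditional probability at least $1/\binom K\ell$. When they do, this tuple and all earlier winning tuples lie in $V_0$. Since $V_0\subset V$, induction on the step shows that the same tuples win in the run on $V_0$, so $E_0$ occurs. Hence
\[
\Pr(E)\le\binom K\ell\frac{\ell t}M .
\]

Outside $E$, the first $t$ labels include at most $\ell$ from each block. Lemma~\ref{lem:block} then gives
\[
\E f(S)\ge\Big(1-\binom K\ell\frac{\ell t}M\Big)\Big(1+\frac{c\sqrt K}{1+b(1-\ell/K)}\Big)^{-1}.
\]
The expectation includes the choice of $V$, so some fixed $V$ satisfies the same bound. Every $V$ contains a complete block, so $g(K)\le1/(1+\sqrt K)+\varepsilon$. For large $M$ and small $\varepsilon$, the resulting lower bound on the ratio is arbitrarily close to
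\[
\frac{1+\sqrt K}{1+c\sqrt K/(1+b(1-\ell/K))},
\]
which tends to $(1+h)/c$ as $K\to\infty$. \qed

\end{document}
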